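\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A note on mixed strategies and the filtration of nature\\ in stochastic control with model uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the robust control problem in which a controller plays elementary feed-back strategies and nature answers with open-loop controls adapted to a given filtration. S\^{\i}rbu proved that the value is the same for all filtrations. We show that this fails once the controller may draw his strategy by a lottery that nature does not observe. For pay-offs in $[0,1]$ and lotteries over $k$ strategies, the supremum of the gap between the values for two filtrations is exactly $1-1/k$. It is approached by problems with smooth bounded data satisfying the Isaacs condition, either uniformly elliptic or with constant degenerate volatility. Two filtrations give the same values in all problems if and only if they do so in all one-player problems with bounded Borel path-dependent costs. Independence of the filtration survives when the coefficients are bounded and the volatility is uniformly elliptic and does not depend on the action of nature.
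\end{abstract}

\section{Introduction}
We work in the model of robust control proposed by S\^{\i}rbu \cite{note}. A controller, who sees the state and nothing else, chooses an elementary feed-back strategy. Nature then chooses an open-loop control, adapted to a filtration which is only required to keep the driving noise a Brownian motion. The main theorem of \cite{note} identifies the value with the lower value of the symmetric game of \cite{perron}. In particular, the filtration is irrelevant. The last section of \cite{note} asks whether the controller should randomize, and leaves open how mixed feed-back strategies could be set against open-loop controls in a strong formulation.

We examine the simplest candidate. At time zero the controller draws one of $k$ elementary strategies, independently of everything in nature's filtration. Nature remains an open-loop player, so she observes neither the draw nor the state it produces. The state equation still has strong solutions, and $k=1$ is the model of \cite{note}. We normalize the pay-off to lie in $[0,1]$ and prove three results.

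First, a change of filtration can move the value by an amount arbitrarily close to $1-1/k$, and never by more (Theorem \ref{thm:gap}). The examples have smooth bounded data and satisfy the Isaacs condition. In them, the controller secures almost $1-1/k$ in every Brownian filtration, of any dimension and with any initial randomization, and almost nothing in another filtration. Second, we characterize the pairs of filtrations which are interchangeable in all problems (Theorem \ref{thm:pairs}). With a single coin, smooth Markovian problems distinguish any two filtrations that a Borel path-dependent cost can distinguish. Third, the filtration is irrelevant if the coefficients are bounded and the volatility is uniformly elliptic and free of nature's action (Theorem \ref{thm:positive}). The examples show that neither condition on the volatility can be dropped.

For one player with Lipschitz coefficients and continuous costs, the equality of weak and strong values is classical \cite{krylov,ekj}. Equations without strong solutions have been used in control problems and games by Wang and Zhang \cite{wz} and by Possama\"{\i}, Touzi and Zhang \cite[Section 2.2]{ptz} to rule out strong optimizers or saddle points; see also \cite{cr}. It is folklore that such equations separate the values themselves when the cost may be discontinuous. Here the data are smooth, and the discontinuity is produced by the game. Nature needs to keep a secret, and any error in solving the equation, however small, reveals it. The instability of information constraints under weak limits is familiar from decentralized control \cite{ys}. The values in mixed strategies of \cite{blq,mixing} concern an opponent who reacts to the play, and they solve an Isaacs equation.

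That non-Brownian filtrations can carry only continuous martingales is known from \cite{dfst,tsirelson,es}, and it is not our contribution. What we show is that the value of a smooth robust control problem detects them, and by how much.

\section{Mixed Strategies and Model Uncertainty}
\subsection{The Stochastic System}
A \emph{basis} $\F$ consists of a probability space, a filtration $(\mathcal F_t)_{t\ge0}$ satisfying the usual conditions, and a $d'$-dimensional Brownian motion $W$ of that filtration. We call the basis \emph{Brownian} if its filtration is the augmentation of the one generated by a finite or countable family $B$ of independent Brownian motions and by an initial random element $\zeta$ independent of $B$. The natural filtration of $W$ is an example.

A \emph{problem} consists of a horizon $T$, compact metric action spaces $U$ and $V$, a continuous pay-off $g:\R^d\to[0,1]$, and a state equation
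\begin{equation}\label{eq:state}
dX_t=b(t,X_t,u_t,v_t)\,dt+\sigma(t,X_t,u_t,v_t)\,dW_t,\qquad X_0=x_0\in\R^d .
\end{equation}
Bases that are compared with each other, or used with a problem, have the same $d'$.

\medskip\noindent{\bf Standing assumption} (as in \cite{note}): $b$ and $\sigma$ are jointly continuous. Uniformly in $(t,u,v)$, they are locally Lipschitz and of linear growth in $x$.

\medskip We call a problem
\begin{itemize}
\item \emph{smooth} if $U,V$ are convex subsets of Euclidean spaces and $b,\sigma,g$ are $C^\infty$ and bounded, with bounded derivatives of all orders;
\item \emph{additive} if it is smooth, $\sigma$ is constant and $b$ is affine in $(u,v)$;
\item \emph{uniformly elliptic} if $\sigma\sigma^T\ge cI$ for some $c>0$.
\end{itemize}
The \emph{Isaacs condition} says that $\sup_u$ and $\inf_v$ of $b\cdot p+\frac12{\rm Tr}(\sigma\sigma^TM)$ commute for all $t,x,p,M$. In our examples it holds because this expression is the sum of a term without $u$ and a term without $v$.

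\subsection{Pure Strategies}
Let $(\mathcal B_t)$ be the raw filtration of $C([0,T];\R^d)$. An \emph{elementary strategy} is a map
$$\alpha(t,x)=\sum_{j=1}^n\xi_j(x)1_{\{\tau_{j-1}(x)<t\le\tau_j(x)\}},$$
where $0=\tau_0\le\dots\le\tau_n=T$ are $(\mathcal B_t)$-stopping times and each $\xi_j$ is $U$-valued and $\mathcal B_{\tau_{j-1}}$-measurable. Nature chooses from the set $\mathcal V(\F)$ of predictable $V$-valued processes. We recall the result of \cite{note}.

\begin{Theorem}[S\^{\i}rbu]\label{thm:sirbu}
For each basis $\F$, elementary strategy $\alpha$ and $v\in\mathcal V(\F)$, equation \eqref{eq:state} with $u_t=\alpha(t,X)$ has a unique adapted solution $X^{\alpha,v}$. With $J(\alpha,v)\triangleq\E[g(X_T^{\alpha,v})]$, the number $\sup_\alpha\inf_{v\in\mathcal V(\F)}J(\alpha,v)$ is the same for all bases. It equals the lower value $V^-$ of the game in which both players use elementary strategies.
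\end{Theorem}
The solution is built successively between the $\tau_j$. The same construction shows that uniqueness is local: a continuous adapted process that satisfies the equation up to a stopping time equals $X^{\alpha,v}$ up to that time.

\subsection{Letting the Controller Randomize}
\begin{Definition}
A lottery $\mu$ is a finitely supported probability on the set of elementary strategies. We put $J(\mu,v)\triangleq\sum_\alpha\mu(\alpha)J(\alpha,v)$ and
$$R_k(\F)\triangleq\sup_{|{\rm supp}\,\mu|\le k}\ \inf_{v\in\mathcal V(\F)}J(\mu,v),\qquad R_\infty(\F)\triangleq\sup_kR_k(\F).$$
\end{Definition}
Thus $V^-=R_1(\F)\le R_2(\F)\le\dots\le R_\infty(\F)$. Our main result is the following.

\begin{Theorem}\label{thm:gap}
Let $k\ge2$ be an integer.
\begin{enumerate}
\item For every problem and any two bases, $R_k(\F)-R_k(\G)\le1-1/k$.
\item For every $\eta>0$ there are a smooth problem satisfying the Isaacs condition and a basis $\F^*$ such that
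$$R_\infty(\F^*)\le\eta,\qquad R_k(\F)\ge1-\frac1k-\eta\quad\text{for every Brownian basis }\F .$$
The problem can be chosen of either of the following types:
\begin{enumerate}
\item uniformly elliptic, with $d=d'=2k+31$;
\item additive, with $d'=31$ and $d=2k+33$.
\end{enumerate}
\end{enumerate}
\end{Theorem}

To describe which bases can be told apart, we use one-player problems. A \emph{Borel cost} is a bounded Borel function $\Phi$ on the space of continuous paths $[0,t_0]\to\R^{d'}\times\R^p$ starting at $0$, for some $t_0>0$ and $p\ge1$. Its value is
$$I_\F(\Phi)\triangleq\inf\big\{\E[\Phi(W,Y)]:\ Y\text{ continuous, adapted, $\R^p$-valued},\ Y_0=0\big\}.$$

\begin{Theorem}\label{thm:pairs}
For two bases $\F$ and $\G$ the following are equivalent:
\begin{enumerate}
\item $R_2(\F)\le R_2(\G)$ for every additive problem;
\item $I_\F(\Phi)\le I_\G(\Phi)$ for every Borel cost $\Phi$;
\item $R_k(\F)\le R_k(\G)$ for every problem and every $k\le\infty$.
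\end{enumerate}
\end{Theorem}

\begin{Theorem}\label{thm:positive}
Consider a uniformly elliptic problem in which $b,\sigma$ are bounded and $\sigma$ does not depend on $v$. For each lottery $\mu$, the number $\inf_{v\in\mathcal V(\F)}J(\mu,v)$ is the same for all bases. Hence so is $R_k(\F)$, for every $k\le\infty$.
\end{Theorem}

\begin{Remark}{\rm
In each example of Theorem \ref{thm:gap}, one lottery serves all Brownian bases. It is uniform over $k$ strategies, each of which changes its action once, at a deterministic time. For $k=2$ it is a fair coin.}
\end{Remark}

\section{Proofs}
\noindent{\bf Proof of Theorem \ref{thm:gap}, item 1.} A lottery with at most $k$ atoms gives weight at least $1/k$ to some strategy. Nature can hold that strategy to $V^-$, up to an arbitrarily small error, so $R_k(\F)\le1-(1-V^-)/k$. Since $R_k(\G)\ge V^-$, the difference is at most $(1-1/k)(1-V^-)$. $\diamond$

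\medskip We will use twice the standard fact that every closed subset of a Euclidean space is the zero set of a $C^\infty$ function with values in $[0,1]$ and bounded derivatives. (Sum bump functions covering the complement, with rapidly decreasing coefficients.)

\subsection{A Test of Secrecy}
All our examples contain the following test, a variant of the cut-and-choose device of cryptography. Nature announces $k-1$ numbers and is later asked to repeat them. Beforehand, the controller selects an index $i\le k$. The state records every announcement except the $i$-th, which the controller has to guess. He wins if his guess matches the repetition, or if a number with a smaller index is not repeated correctly. Not knowing $i$, nature has reason to repeat all her numbers. She then does well if the rest of the state does not reveal them.

Fix integers $k\ge2$, $N\ge1$ and reals $\eps\ge0$, $t_0\ge0$, and put $T=t_0+4$. For $i=1,\dots,4$, let $\varphi_i$ be a smooth probability density supported in $(t_0+i-1,t_0+i)$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $(-\frac12,\frac12)$.

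Take $U=[0,1]$ and $V=[0,1]^{k-1}\times V'$, and write $v=(\theta,v')$. The state is $X=(r,m,X')$, started at $0$, where
\begin{equation}\label{eq:test}
\begin{aligned}
dr_t&=k\,u_t\,\varphi_1(t)\,dt+\eps\,dW^0_t,\\
dm^j_t&=\Big[\big(1-\chi(r_t-j)\big)\theta^j_t\varphi_2(t)+\chi(r_t-j)\,u_t\,\varphi_3(t)-\theta^j_t\varphi_4(t)\Big]dt+\eps\,dW^j_t
\end{aligned}
\end{equation}
for $1\le j<k$. Here $W^0,\dots,W^{k-1}$ are coordinates of $W$, not needed if $\eps=0$. The set $V'$ and the equation for $X'$ will be specified later. That equation will involve only $t$, $X'$ and $v$, so $X'$ does not depend on the controller's strategy.

With $\kappa(z)\triangleq\chi(Nz)$, define
$$\ell_i(m)\triangleq\big(1-\kappa(m^i)\big)\prod_{j<i}\kappa(m^j)\quad(i<k),\qquad \ell_k(m)\triangleq\prod_{j<k}\kappa(m^j),$$
$$g_0(X)\triangleq\sum_{i=1}^k\chi\big(4(r-i)\big)\big(1-\ell_i(m)\big).$$
Then $0\le g_0\le1$, and $\sum_i\ell_i=1$ by telescoping. Let $\Omega_0$ be the event that $\eps|W^j_t|\le1/(16N)$ for all $t\le T$ and $0\le j<k$. If $\eps=0$, it is the whole space.

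\begin{Lemma}\label{lem:test}
\begin{enumerate}
\item Let $h$ be a Borel function of the path of $X'$ on $[0,t_0+2]$, with values in $[0,1]^{k-1}$. There are elementary strategies $\alpha_1,\dots,\alpha_k$ such that, in every basis and for every $v$,
$$\frac1k\sum_{i=1}^kg_0(X_T^{\alpha_i,v})=1-\frac1k\quad\text{a.s. on }\ \Omega_0\cap\Big\{h(X')=\int\theta_t\varphi_2(t)\,dt\Big\}.$$
\item Fix a basis and a predictable $V'$-valued process $v'$. For $c\in\Theta\triangleq\{\frac1N,\frac2N,\dots,1\}^{k-1}$ let $v^c_t=(c,v'_t)$. Let $\Omega_1$ be the event that the path $X'$ is the same under all the $v^c$. Then, for every elementary strategy $\alpha$,
$$\frac1{|\Theta|}\sum_{c\in\Theta}g_0(X_T^{\alpha,v^c})\le\frac1N\quad\text{a.s. on }\ \Omega_0\cap\Omega_1 .$$
\end{enumerate}
\end{Lemma}
Proof: 1. Let $\alpha_i$ hold the action $i/k$ until $t_0+2$, and then hold $h^i(X')$ (or $0$, if $i=k$). On $\Omega_0$ we have $|r_t-i|\le1/16$ for $t\ge t_0+1$. Hence $\chi(r_t-j)=1_{\{j=i\}}$ at those times, and $g_0(X_T)=1-\ell_i(m_T)$. On the stated event,
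$$m^j_T=\int\theta^j_t\big(\varphi_2(t)-\varphi_4(t)\big)dt+\eps W^j_T$$
for every $j$, whichever $\alpha_i$ is used. The claim follows from $\sum_i\ell_i=1$.

2. We begin with a deterministic observation. Suppose two paths agree on $[0,t]$, with $t<T$. Then the same $\tau_j$ are at most $t$ on both, and these $\tau_j$ and the corresponding $\xi_{j+1}$ take the same values on both. So $\alpha$ gives the two paths the same actions on $(0,t+\delta]$, for some $\delta>0$. Consequently, for given continuous $\R^d$-valued functions $\psi$ and $\phi$, the equation
\begin{equation}\label{eq:ode}
x_t=\psi_t+\int_0^t\alpha(s,x)\phi_s\,ds
\end{equation}
has at most one solution on any interval $[0,t_1]$. Indeed, it suffices to consider the last time up to which two solutions agree.

Fix an outcome in $\Omega_0\cap\Omega_1$ at which \eqref{eq:test} holds for all $c$. On $[0,t_0+1]$ the state solves an equation of the form \eqref{eq:ode} which does not involve $c$. Afterwards $r$ moves only by the noise. So the whole path $r$ is the same for all $c$.

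If $|r_T-i|\ge1/8$ for all $i\in\{1,\dots,k\}$, then $g_0(X_T)=0$. Otherwise there is one such $i$ with $|r_t-i|\le1/4$ on $[t_0+1,T]$, and $g_0(X_T)\le1-\ell_i(m_T)$. For $j\ne i$ we then have
$$m^j_t=c^j\int_0^t(\varphi_2-\varphi_4)\,ds+\eps W^j_t,\qquad\text{so}\quad\kappa(m^j_T)=1 .$$
If $i=k$, this gives $g_0(X_T)=0$. If $i<k$, it gives $g_0(X_T)\le\kappa(m_T^i)$.

In the last case, fix $c^j$ for $j\neq i$ and vary $c^i$. The coordinates other than $m^i$ do not change. On $[0,t_0+3]$ we have $m^i_t=\int_0^t\alpha(s,X)\varphi_3(s)\,ds+\eps W^i_t$. By uniqueness for \eqref{eq:ode}, the state on that interval does not depend on $c^i$. Therefore $m_T^i=z-c^i$, with $z$ independent of $c^i$. At most one of the $N$ values of $c^i$ has $\kappa(z-c^i)\ne0$. $\diamond$

\subsection{The Uniformly Elliptic Example}
We need a relation between volatility and position which can hold at all times in one basis, and fails at almost all times in a Brownian basis. We start from a lacunary series, as in Assouad's embedding \cite{assouad}. For $l=0,\dots,7$ let
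$$\psi_l(s)\triangleq\sum_{j\ge0,\ j\equiv l\ ({\rm mod}\ 8)}2^{-j/4}\exp(2\pi\sqrt{-1}\,2^js).$$
Suppose $0<|s-s'|\le\frac12$. Choose $j\ge0$ with $\frac14<2^j|s-s'|\le\frac12$, and take $l\equiv j$. In $\psi_l(s)-\psi_l(s')$, the $j$-th term has modulus at least $\sqrt2\cdot2^{-j/4}$. The later terms contribute at most $\frac23\,2^{-j/4}$, and the earlier ones at most $\frac\pi{63}\,2^{-j/4}$. Hence $|\psi_l(s)-\psi_l(s')|\ge\frac12|s-s'|^{1/4}$.

For $y\in\R^{31}$, the real and imaginary parts of the $\psi_l(y^i)$ are $16\cdot31=31\cdot32/2$ numbers. Use them as the entries on and above the diagonal of a symmetric matrix $\Psi(y)$. Put $a(y)\triangleq2I+c_0\Psi(y)$, with $c_0>0$ so small that $I\le a\le4I$. Writing $|\cdot|$ also for the Hilbert--Schmidt norm, we have, for some $c_1>0$,
\begin{equation}\label{eq:rough}
|a(y)-a(y')|\ge c_1|y-y'|^{1/4}\qquad\text{if }|y-y'|\le\tfrac12 .
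\end{equation}
The function $\Sigma\triangleq a^{1/2}$ is continuous. It takes values in the compact convex set $\mathbb S$ of symmetric $31\times31$ matrices with spectrum in $[1,2]$. By Skorokhod's existence theorem for bounded continuous coefficients, the equation
\begin{equation}\label{eq:weak}
dY^*_t=\Sigma(Y_t^*)\,dW'_t,\qquad Y_0^*=0,
\end{equation}
has a weak solution. Complete $W'$ to a $d'$-dimensional Brownian motion $W$ with independent coordinates. Let $\F^*$ be the basis generated by $(Y^*,W)$.

The next lemma uses Tsirelson's idea of comparing a process with its copy under a slightly perturbed noise \cite{tsirelson}. That rough coefficients force two solutions apart is the mechanism of \cite{barlow,ljr}. We measure the separation by a convex function, so it cannot be undone at times when $S_t\neq\Sigma(Y_t)$.

\begin{Lemma}\label{lem:null}
In a Brownian basis, let $W'$ be a $31$-dimensional Brownian motion, $S$ a predictable $\mathbb S$-valued process, and $Y=\int_0^\cdot S\,dW'$. Then $S_t\ne\Sigma(Y_t)$ for $dt\otimes\P$-almost every $(t,\omega)$.
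\end{Lemma}
Proof: Fix $T$ and let $A_t=1_{\{S_t=\Sigma(Y_t)\}}$. By martingale representation, $Y=\int H\,dB$ with $HH^T=S^2$. In particular, $H$ has operator norm at most $2$. Up to null sets, $H$, $A$ and $Y$ are non-anticipative functions of $(\zeta,B)$.

Take a copy $\tilde B$ of $B$ independent of $(\zeta,B)$, and for $\frac12\le\rho<1$ set $B^\rho=\rho B+\sqrt{1-\rho^2}\,\tilde B$. Let $H^\rho,A^\rho,Y^\rho$ be the same functions of $(\zeta,B^\rho)$, and let $D=Y-Y^\rho$.

For every square-integrable functional $F$ we have $F(\zeta,B^\rho)\to F(\zeta,B)$ in $L^2$ as $\rho\to1$. This is clear for the product of a bounded function of $\zeta$ and a bounded continuous function of finitely many values of $B$. It extends by density, because $(\zeta,B^\rho)$ and $(\zeta,B)$ have the same law. With Doob's inequality, we obtain
\begin{equation}\label{eq:close}
\E\sup_{t\le T}|D_t|^2\to0,\qquad\E\int_0^T|A_t-A_t^\rho|\,dt\to0 .
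\end{equation}

We have $dD=(H-\rho H^\rho)\,dB-\sqrt{1-\rho^2}\,H^\rho\,d\tilde B$. The quadratic variation of the first coordinate of $D$ grows at rate at least $1-\rho^2$. By the occupation times formula, $D_t\ne0$ almost everywhere. The trace of $d\langle D\rangle/dt$ is
$$q=|H|^2+|H^\rho|^2-2\rho\,{\rm Tr}\big(H(H^\rho)^T\big)\ge\rho\,|H-H^\rho|^2 .$$
Where $A=A^\rho=1$ and $|D|\le\frac12$, inequality \eqref{eq:rough} gives
$$c_1|D|^{1/4}\le|HH^T-H^\rho(H^\rho)^T|\le4|H-H^\rho| .$$
There $q\ge c_2|D|^{1/2}$, with $c_2=c_1^2/32$.

The Hessian of $z\mapsto(\delta+|z|^2)^{3/4}$ is at least $\frac34(\delta+|z|^2)^{-1/4}I$. Apply It\^o's formula and let $\delta\downarrow0$ to get
$$\E|D_T|^{3/2}\ge\frac38\,c_2\,\E\int_0^TA_tA_t^\rho\,1_{\{|D_t|\le1/2\}}\,dt .$$
By \eqref{eq:close}, as $\rho\to1$ the left side tends to $0$ and the right side to $\frac38c_2\,\E\int_0^TA_t\,dt$. $\diamond$

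\medskip\noindent{\bf Proof of Theorem \ref{thm:gap}, item 2(a).} Use the test with $t_0=0$ and $N\ge2/\eta$. Choose $\eps\in(0,1]$ so that $\P(\Omega_0)\ge1-\eta/2$. Let $\gamma(y,S)\in[0,1]$ be smooth, with bounded derivatives, and vanish exactly when $S=\Sigma(y)$. Take $V'=\mathbb S$, write $v'=S$, and let $X'=(Y,L^0,\dots,L^{k-1})$ solve
$$dY_t=S_t\,dW'_t,\qquad dL^j_t=\big(1+\theta_t^j\,\gamma(Y_t,S_t)\big)\,d\hat W^j_t,\qquad\text{with }\theta^0\triangleq1 .$$
Here $W=(W^0,\dots,W^{k-1},W',\hat W^0,\dots,\hat W^{k-1})$. With $g=g_0$, the problem is smooth, satisfies the Isaacs condition, and has $\sigma\sigma^T\ge\eps^2I$.

\emph{Brownian bases.} The integrand of $L^j$ is bounded. So the sums of squared increments of $L^j$ over the dyadic grid of mesh $2^{-n}$ approximate $\langle L^j\rangle$ with mean square error $O(2^{-n})$, and converge almost surely at all dyadic times. Dyadic difference quotients of the limit converge to $(1+\theta^j_t\gamma(Y_t,S_t))^2$ for almost every $t$. Thus there is a Borel function $\lambda$, independent of the basis and of $v$, such that
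$$\lambda\big(t,L^j|_{[0,2]}\big)=\theta^j_t\,\gamma(Y_t,S_t)\qquad dt\otimes\P\text{-a.e. on }[0,2]\times\Omega .$$
Define
$$h^j(X')\triangleq\int_0^2\frac{\lambda(t,L^j|_{[0,2]})}{\lambda(t,L^0|_{[0,2]})}\,\varphi_2(t)\,dt,$$
where the ratio is replaced by $0$ unless it is a number in $[0,1]$. In a Brownian basis, $\gamma(Y_t,S_t)>0$ almost everywhere by Lemma \ref{lem:null}. Hence $h(X')=\int\theta\varphi_2\,dt$ almost surely, for every $v$. Item 1 of Lemma \ref{lem:test} gives $R_k(\F)\ge(1-1/k)\P(\Omega_0)\ge1-1/k-\eta$.

\emph{The basis $\F^*$.} Let nature use $S_t=\Sigma(Y_t^*)$. Then $Y=Y^*$, $\gamma(Y,S)=0$ and $L=\hat W$, whatever $\theta$ is. By item 2 of Lemma \ref{lem:test},
\begin{equation}\label{eq:average}
\frac1{|\Theta|}\sum_{c\in\Theta}J(\alpha,v^c)\le\frac1N+1-\P(\Omega_0)\le\eta\qquad\text{for every }\alpha .
\end{equation}
Averaging over a lottery $\mu$, we find $c$ with $J(\mu,v^c)\le\eta$. $\diamond$

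\subsection{Simulating a Borel Cost}
When the noise may degenerate, the test can enforce an arbitrary Borel cost.

\begin{Proposition}\label{prop:sim}
Let $\G$ be a basis, $k\ge2$, $\eta\in(0,1)$, and $\Phi$ a Borel cost with values in $[0,1-1/k]$. There is an additive problem, with $d=d'+2k+2$, such that
$$R_\infty(\G)\le I_\G(\Phi)+4\eta,\qquad R_k(\F)\ge I_\F(\Phi)-\eta\quad\text{for every basis }\F .$$
\end{Proposition}

The proof stores the whole past of a path in a moving point of the plane. Let $t_0$ be the horizon of $\Phi$, and write its arguments as $\omega=(w,y)$. Enumerate all triples $(q_j,i_j,c_j)$, $j\ge1$, consisting of a rational time in $[0,t_0)$, a coordinate, and a rational level. Let $\beta_j(\omega)$ be the indicator of $\{\omega^{i_j}_{q_j}<c_j\}$. For $t\in(0,t_0]$, two paths agree on $[0,t]$ exactly when they have the same $\beta_j$ for all $j$ with $q_j<t$.

Let $\varphi_0:[0,\infty)\to[0,1]$ be smooth, positive on $[0,t_0)$ and zero afterwards. Given vectors $e_j\in[0,1]^2$, put
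$$\lambda_j(t)\triangleq\int_0^t\varphi_0(s)1_{\{s>q_j\}}\,ds,\qquad z_t(\omega)\triangleq\sum_{j\ge1}4^{-j}\beta_j(\omega)\lambda_j(t)\,e_j .$$
The next lemma is a general position argument, in the spirit of \cite{mane}.

\begin{Lemma}\label{lem:code}
The $e_j$ can be chosen so that, for all $t\le t_0$ and all paths $\omega,\omega'$, the equality $z_t(\omega)=z_t(\omega')$ implies $\omega=\omega'$ on $[0,t]$.
\end{Lemma}
Proof: Choose the $e_j$ independently and uniformly. Fix $j$ and a rational $q\in(q_j,t_0)$, and condition on $(e_i)_{i\ne j}$. Suppose that $z_t(\omega)=z_t(\omega')$ for some $t\in[q,t_0]$ and some paths with $\beta_j(\omega)\ne\beta_j(\omega')$. Then $e_j$ belongs to the compact set
$$\Big\{\frac{4^j}{\lambda_j(t)}\sum_{i\ne j}4^{-i}\delta_i\lambda_i(t)\,e_i\ :\ t\in[q,t_0],\ \delta_i\in\{-1,0,1\}\Big\}.$$
Truncate the sum at $i\le M$. The set lies within distance $C4^{-M}$ of at most $3^M$ curves of length at most $C$, where $C$ does not depend on $M$. Its area is therefore $O((3/4)^M)$ for all $M$, hence zero. There are countably many pairs $(j,q)$, so almost every choice works. $\diamond$

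\medskip\noindent{\bf Proof of Proposition \ref{prop:sim}.} In the basis $\G$, choose $\bar Y$ with $\E[\Phi(W,\bar Y)]\le I_\G(\Phi)+\eta$. By Lusin's theorem there is a compact set $K$ of paths such that $\P((W,\bar Y)\in K)\ge1-\eta$ and the restrictions of $\Phi$ and all the $\beta_j$ to $K$ are continuous. The map $(t,\omega)\mapsto(t,z_t(\omega))$ is then continuous on $[0,t_0]\times K$.

Recall that a continuous function on a compact space which is constant on the fibers of a continuous map into a metric space is a continuous function of the image point. Together with Lemma \ref{lem:code} and Tietze's theorem, this gives
\begin{itemize}
\item a continuous $F:[0,t_0]\times\R^2\to\R^p$ with $F(t,z_t(\omega))=y_t$ for all $t\le t_0$ and $\omega=(w,y)\in K$;
\item after smoothing, a compactly supported $C^\infty$ function $f:\R^2\to[0,1]$ with $|f(z_{t_0}(\omega))-\Phi(\omega)|\le\eta$ for all $\omega\in K$.
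\end{itemize}
Let $\gamma$ be smooth, $[0,1]$-valued, with bounded derivatives, and vanish exactly on the compact set
$$\Gamma\triangleq\big\{(t,w_t,z_t(\omega)):\ t\le t_0,\ \omega=(w,y)\in K\big\}.$$
Use the test with this $t_0$, with $\eps=0$ and $N\ge1/\eta$. Take $V'=[0,1]^2$ and $X'=(W,Z,\Lambda,L)$, with values in $\R^{d'}\times\R^2\times\R\times\R^{k-1}$, where
$$dZ_t=\varphi_0(t)v'_t\,dt,\qquad d\Lambda_t=\varphi_0(t)\gamma(t,W_t,Z_t)\,dt,\qquad dL_t=\varphi_2(t)\tanh(\Lambda_t)\,\theta_t\,dt .$$
Both $Z$ and $\Lambda$ are constant after $t_0$. The pay-off is $g\triangleq1-(1-f(Z))(1-g_0)$, so that
$$\max(f,g_0)\le g\le f+g_0 .$$
This problem is additive.

\emph{Lower bound.} Let $h(X')=L_{t_0+2}/\tanh\Lambda_{t_0}$ if this is a point of $[0,1]^{k-1}$, and $h(X')=0$ otherwise. Let $\alpha_1,\dots,\alpha_k$ be given by item 1 of Lemma \ref{lem:test}. Fix a basis $\F$ and $v\in\mathcal V(\F)$. The process $Y_t\triangleq F(t,Z_t)$ is continuous and adapted, with $Y_0=0$. It suffices to show that
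\begin{equation}\label{eq:lower}
\frac1k\sum_ig(X_T^{\alpha_i,v})\ge\Phi(W,Y)-\eta\qquad\text{a.s.}
\end{equation}
On $\{\Lambda_{t_0}>0\}$ we have $h(X')=\int\theta\varphi_2\,dt$. The left side is then at least $1-1/k\ge\Phi(W,Y)$.

On $\{\Lambda_{t_0}=0\}$ we have $(t,W_t,Z_t)\in\Gamma$ for all $t\le t_0$, by continuity. For each $t$ choose $\omega^t=(w^t,y^t)\in K$ with $W_t=w^t_t$ and $Z_t=z_t(\omega^t)$. Fix $j$ and $q\in(q_j,t_0]$. On $[q,t_0]\times K$, the bit $\beta_j(\omega)$ is a continuous function of $(t,z_t(\omega))$, by Lemma \ref{lem:code} and the fact recalled above. Since $Z$ is continuous, $t\mapsto\beta_j(\omega^t)$ is continuous, hence constant, on $(q_j,t_0]$.

It follows that $\omega^t=\omega^{t_0}$ on $[0,t]$, for every $t$. Therefore $W=w^{t_0}$ and $Z=z(\omega^{t_0})$, and then $Y=y^{t_0}$. So $g\ge f(Z_{t_0})\ge\Phi(W,Y)-\eta$ under every $\alpha_i$. This proves \eqref{eq:lower}.

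\emph{Upper bound.} In the basis $\G$, let nature use the predictable $V'$-valued process
$$v'_t=\sum_j4^{-j}\beta_j(W,\bar Y)1_{\{t>q_j\}}e_j .$$
Then $Z=z(W,\bar Y)$. On $\{(W,\bar Y)\in K\}$ we have $\Lambda=0$ and $L=0$, so $X'$ does not depend on $\theta$. On this event, item 2 of Lemma \ref{lem:test} bounds the average over $c$ of $g(X_T^{\alpha,v^c})$ by $\Phi(W,\bar Y)+\eta+1/N$. The complement has probability at most $\eta$. So the average of $J(\alpha,v^c)$ is at most $I_\G(\Phi)+4\eta$ for every $\alpha$, and we conclude as after \eqref{eq:average}. $\diamond$

\medskip\noindent{\bf Proof of Theorem \ref{thm:gap}, item 2(b).} Take $d'=p=31$, $t_0=1$, and the basis $\F^*$ of \eqref{eq:weak}. Choose partitions $(s_i)$ of $[0,1]$, with mesh tending to zero, along which
$$\sum_i\Sigma(y_{s_i})\,(w_{s_{i+1}\wedge t}-w_{s_i\wedge t})\longrightarrow y_t\qquad\text{uniformly in }t$$
holds almost surely for $(w,y)=(W,Y^*)$. Let $\Phi=0$ on the Borel set of paths for which this convergence holds, and $\Phi=1-1/k$ elsewhere. Then $I_{\F^*}(\Phi)=0$.

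Let $Y$ be continuous and adapted in a Brownian basis $\F$. Put $S=\Sigma(Y)$ and $\tilde Y=\int S\,dW$. The sums above converge to $\tilde Y$ in probability. So, almost surely on $\{\Phi(W,Y)=0\}$, we have $\tilde Y=Y$, and hence $S_t=\Sigma(\tilde Y_t)$ for all $t\le1$. By Lemma \ref{lem:null} this event is null. Thus $I_\F(\Phi)=1-1/k$. Apply Proposition \ref{prop:sim} with $\G=\F^*$ and with $\min(\eta,1)/4$ in place of $\eta$. $\diamond$

\medskip\noindent{\bf Proof of Theorem \ref{thm:pairs}.} Clearly 3 implies 1. Assume 1. After an increasing affine change, a given Borel cost takes values in $[0,\frac12]$. Proposition \ref{prop:sim} with $k=2$ gives
$$I_\F(\Phi)-\eta\le R_2(\F)\le R_2(\G)\le I_\G(\Phi)+4\eta .$$
Since $\eta$ is arbitrary, 2 follows.

Assume 2. Fix a problem, a lottery $\mu$ with atoms $\alpha_1,\dots,\alpha_k$, and $\bar v\in\mathcal V(\G)$. After a translation, $x_0=0$. Choose Borel maps $\iota:V\to[0,1]$ and $\pi:[-\infty,\infty]\to V$ with $\pi\circ\iota={\rm id}$. For a path $y=(y^0,x^1,\dots,x^k)$ in $\R\times(\R^d)^k$, define
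$$v_t(y)\triangleq\pi\Big(\limsup_n\,n\big(y^0_t-y^0_{(t-1/n)^+}\big)\Big).$$
Let $b^i_t(y)$ and $\sigma^i_t(y)$ be the coefficients evaluated at $(t,x^i_t,\alpha_i(t,x^i),v_t(y))$.

Divide $[0,T]$ into $n$ equal intervals. On each of them, replace $\sigma^i(y)$ by its average over the preceding interval (by $0$ on the first). Let $M^{i,n}(w,y)$ be the indefinite integral of this step function against $w$. The step functions converge to $\sigma^i(y)$ in $L^2[0,T]$. So, in any basis and for any continuous adapted $Y$,
$$M^{i,n}(W,Y)\to\int_0^\cdot\sigma^i_t(Y)\,dW_t\qquad\text{uniformly in probability.}$$

In $\G$, take $\bar Y=(\int_0^\cdot\iota(\bar v_t)\,dt,X^{\alpha_1,\bar v},\dots,X^{\alpha_k,\bar v})$, so that $v(\bar Y)=\bar v$ almost everywhere. Fix a subsequence along which the convergence is almost sure for $\bar Y$. Let $\mathcal E$ be the Borel set of $(w,y)$ such that, along this subsequence, $M^{i,n}(w,y)\to x^i-\int_0^\cdot b^i_t(y)\,dt$ uniformly for every $i$. Set
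$$\Phi=\sum_i\mu(\alpha_i)g(x^i_T)\ \text{ on }\mathcal E,\qquad\Phi=1\ \text{ off }\mathcal E .$$
Then $I_\G(\Phi)\le J(\mu,\bar v)$.

Now let $Y=(Y^0,X^1,\dots,X^k)$ be continuous and adapted in $\F$, with $Y_0=0$, and put $v=v(Y)\in\mathcal V(\F)$. The process $X^i$ satisfies the state equation for $(\alpha_i,v)$ up to the first time the two sides of that equation differ, capped at $T$. This is a stopping time, and it equals $T$ almost surely on $\{(W,Y)\in\mathcal E\}$. By local uniqueness, $X^i=X^{\alpha_i,v}$ on that event. Since $g\le1$, we get $\E[\Phi(W,Y)]\ge J(\mu,v)$. Therefore
$$\inf_{v\in\mathcal V(\F)}J(\mu,v)\le I_\F(\Phi)\le I_\G(\Phi)\le J(\mu,\bar v).$$
Taking the infimum over $\bar v$ and then the supremum over $\mu$ gives 3. $\diamond$

\subsection{Known Non-Degenerate Volatility}
\noindent{\bf Proof of Theorem \ref{thm:positive}.} For an elementary strategy $\alpha$, let $Q^\alpha$ be the law of the state when $b$ is replaced by $0$. That equation does not involve $v$ and has a pathwise unique strong solution, so $Q^\alpha$ does not depend on the basis. Girsanov's theorem, with the bounded integrand $\sigma^T(\sigma\sigma^T)^{-1}b$, and the Cauchy--Schwarz inequality give
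\begin{equation}\label{eq:dom}
\P(X^{\alpha,v}\in\mathcal E)\le C\,Q^\alpha(\mathcal E)^{1/2}
\end{equation}
for all Borel sets $\mathcal E$ of paths, with $C$ independent of $v$.

\emph{Continuity in $v$.} Suppose $v^n\to v$ in $dt\otimes\P$-measure. We claim that $X^{\alpha,v^n}\to X^{\alpha,v}$ uniformly in probability. We use the standard open-loop version of this statement, which follows from localization and Gronwall's lemma: if both action processes in \eqref{eq:state} converge in measure, then the solutions converge uniformly in probability.

Let $\alpha^j$ follow $\alpha$ until $\tau_{j-1}$ and then hold $\xi_j$ until $T$. The last of these strategies is $\alpha$, and we prove the claim for $\alpha^j$ by induction. The action of $\alpha^1$ is a deterministic constant, so the claim holds for $j=1$.

Assume it for $j$. By Lusin's theorem, all the $\tau_i$ and $\xi_i$ are uniformly continuous on a compact set of paths of $Q^{\alpha^j}$-measure at least $1-\delta$. By \eqref{eq:dom}, $X^{\alpha^j,v^n}$ and $X^{\alpha^j,v}$ both lie in that set with probability at least $1-2C\sqrt\delta$. As $\delta$ is arbitrary, the $\tau_i$ and $\xi_i$ evaluated at $X^{\alpha^j,v^n}$ converge in probability to their values at $X^{\alpha^j,v}$.

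For any control of nature, the states under $\alpha^j$ and $\alpha^{j+1}$ agree up to $\tau_j$. They therefore give the same values to $\tau_1,\dots,\tau_j$ and $\xi_1,\dots,\xi_{j+1}$. Hence the action processes of $\alpha^{j+1}$ converge in measure, and the claim holds for $j+1$.

\emph{Reduction to the filtration of $W$.} This step is classical. Every control is a limit in measure of step controls \cite[Chapter 3]{krylov}. These equal a finitely valued $\mathcal F_{s_i}$-measurable variable $a_i$ on each interval $(s_i,s_{i+1}]$ of a deterministic grid. By the claim, step controls suffice in $\inf_vJ(\mu,v)$.

For a step control, local uniqueness shows that $X^{\alpha,v}$ is a fixed Borel function of $W$ and the $a_i$. Indeed, on each event $\{a_i=\bar a_i\text{ for all }i\}$ it is the strong solution for the corresponding deterministic control.

Since $W$ is a Brownian motion of the filtration, the conditional law of $a_i$ given $(W,a_0,\dots,a_{i-1})$ depends on $W$ only through $W|_{[0,s_i]}$. Sample these laws successively, using a vector $\zeta$ of independent uniform variables independent of $W$. This gives a step control $v^\zeta$ such that $(W,v^\zeta)$ has the law of $(W,v)$. For each fixed value $z$ of $\zeta$, the control $v^z$ is predictable for the filtration of $W$, and $J(\mu,v)=\int J(\mu,v^z)\,dz$.

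So, in every basis, the infimum equals the infimum over step controls that are non-anticipative functions of $W$. This number does not depend on the basis. $\diamond$

\section{Additional Modeling Comments}
\begin{enumerate}
\item Section 4 of \cite{note} points out that mixing does not improve the Hamiltonian under the Isaacs condition, or when the generator is concave in $u$. Our examples satisfy both conditions, and their lower and upper values coincide and are at most $\eta$. There is no contradiction, since that comparison is with the game of \cite{mixing}, whose minimizer sees the state. A gain from a lottery against an open-loop opponent can already be read from Buckdahn's example \cite[Example 8.1]{pz}. Theorem \ref{thm:gap} shows that the size of the gain is not determined by $b$, $\sigma$ and $g$. No equation written in terms of these data alone can describe it for all filtrations.

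\item Richer randomization does not remove the gap. Inequality \eqref{eq:average} and its analogue in Proposition \ref{prop:sim} hold for every elementary strategy. So the upper bound in $\F^*$ applies to any measurable mixture of elementary strategies drawn independently of the basis, and the lower bound applies as soon as the uniform lottery over $k$ strategies is allowed. The secrecy of the draw is essential: if nature is told its outcome at time zero, the value is again $V^-$.

\item One unobserved coordinate has the same effect as the lottery. In the uniformly elliptic example with $k=2$, delete $r$, let $dm=(\theta\varphi_2-u\varphi_3)\,dt+\eps\,dW^1$ and $g=\kappa(m)$, and allow only pure strategies that depend on $X'$. In a Brownian basis, playing $h(X')$ yields at least $\P(\Omega_0)$. In $\F^*$ the controller's actions are the same under all the $v^c$, so the value is at most $1/N$. Hence the independence of the filtration in Theorem \ref{thm:sirbu} does not extend to partial observation either.

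\item The strategies we use are discontinuous functions of the path, as the definition in \cite{note} permits. We have not tried to minimize the dimensions. In the uniformly elliptic example the covariance is not affine in nature's action. We do not know whether a uniformly elliptic example exists with $V$ convex and $(b,\sigma\sigma^T)$ affine in $v$.
\end{enumerate}

\begin{thebibliography}{DFST96}
\small
\bibitem[Ass83]{assouad} P. Assouad, \emph{Plongements lipschitziens dans $\R^n$}, Bull. Soc. Math. France 111 (1983).
\bibitem[Bar82]{barlow} M. T. Barlow, \emph{One dimensional stochastic differential equations with no strong solution}, J. London Math. Soc. 26 (1982).
\bibitem[BLQ14]{blq} R. Buckdahn, J. Li and M. Quincampoix, \emph{Value in mixed strategies for zero-sum stochastic differential games without Isaacs condition}, Ann. Probab. 42 (2014).
\bibitem[CR22]{cr} A. M. G. Cox and B. A. Robinson, \emph{SDEs with no strong solution arising from a problem of stochastic control}, arXiv:2205.02519.
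\bibitem[DFST96]{dfst} L. Dubins, J. Feldman, M. Smorodinsky and B. Tsirelson, \emph{Decreasing sequences of $\sigma$-fields and a measure change for Brownian motion}, Ann. Probab. 24 (1996).
\bibitem[ENJ87]{ekj} N. El Karoui, D. Huu Nguyen and M. Jeanblanc-Picqu\'e, \emph{Compactification methods in the control of degenerate diffusions: existence of an optimal control}, Stochastics 20 (1987).
\bibitem[ES99]{es} M. \'Emery and W. Schachermayer, \emph{Brownian filtrations are not stable under equivalent time-changes}, S\'eminaire de Probabilit\'es XXXIII (1999).
\bibitem[Kry80]{krylov} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.
\bibitem[LR02]{ljr} Y. Le Jan and O. Raimond, \emph{Integration of Brownian vector fields}, Ann. Probab. 30 (2002).
\bibitem[Man81]{mane} R. Ma\~n\'e, \emph{On the dimension of the compact invariant sets of certain non-linear maps}, Lecture Notes in Math. 898, Springer, 1981.
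\bibitem[PTZ18]{ptz} D. Possama\"{\i}, N. Touzi and J. Zhang, \emph{Zero-sum path-dependent stochastic differential games in weak formulation}, arXiv:1808.03756.
\bibitem[PZ12]{pz} T. Pham and J. Zhang, \emph{Two person zero-sum game in weak formulation and path dependent Bellman--Isaacs equation}, arXiv:1209.6605.
\bibitem[Sir14a]{note} M. S\^{\i}rbu, \emph{A note on the strong formulation of stochastic control problems with model uncertainty}, arXiv:1402.4415.
\bibitem[Sir14b]{mixing} M. S\^{\i}rbu, \emph{On martingale problems with continuous-time mixing and values of zero-sum games without Isaacs condition}, SIAM J. Control Optim. 52 (2014); arXiv:1307.4686.
\bibitem[Sir14c]{perron} M. S\^{\i}rbu, \emph{Stochastic Perron's method and elementary strategies for zero-sum differential games}, SIAM J. Control Optim. 52 (2014); arXiv:1305.5083.
\bibitem[Tsi97]{tsirelson} B. Tsirelson, \emph{Triple points: from non-Brownian filtrations to harmonic measures}, Geom. Funct. Anal. 7 (1997).
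\bibitem[WZ17]{wz} H. Wang and J. Zhang, \emph{Forward backward SDEs in weak formulation}, arXiv:1712.08982.
\bibitem[YS17]{ys} S. Y\"uksel and N. Saldi, \emph{Convex analysis in decentralized stochastic control, strategic measures, and optimal solutions}, SIAM J. Control Optim. 55 (2017).
\end{thebibliography}
\end{document}
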